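# MARKOV CONTROL PROCESSES WITH WEIGHTED NORMS: CANONICAL POLICIES FOR DISCOUNT FACTORS ABOVE ONE

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study Markov control processes on Borel spaces with compact action sets, a strongly continuous transition law, and costs bounded in a weighted norm. The optimality equation for relative values makes sense for every discount factor $\beta\ge0$, even when the total cost diverges. We determine the largest interval $[0,\beta_c)$ on which it has, for every cost, a unique solution that is Lipschitz in the cost. It is the same interval as for the linear equations of the deterministic stationary policies, taken uniformly, and the best constants coincide. If the transition law is dominated and norm continuous in the action, then $1/\beta_c$ is the largest *positive* spectral value, modulo constants, of the kernel of a stationary policy (and $\beta_c=\infty$ if there is none). Without domination this formula can fail. Under Kartashov's minorization and drift condition with constant $\alpha<1$, we obtain the sharp bound $\beta_c\ge1/\alpha$ and show that the limit $\beta\downarrow1$ selects canonical policies of worst bias.

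2020 *Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, weighted norms, canonical policies, critical discount factor, negative interest rate, vanishing discount.

## 1. Introduction

In the vanishing discount approach to average cost control, the discounted optimality equation is rewritten in terms of relative values,

$$j+\phi(x)=\min_{A(x)}\Big[c(x,a)+\beta\int_X\phi(y)\,Q(dy\mid x,a)\Big],\tag{1.1}$$

and $\beta$ is increased to 1. Gordienko and Hernández-Lerma [6, (4.14)] obtained canonical policies in this way, under weighted-norm conditions taken from Kartashov [10]. Neither (1.1) nor the finite-horizon property of canonical policies [6, Corollary 7.2] requires $\beta\le1$, and $\beta>1$ describes costs that grow faster than the rate of interest. We therefore ask: *how far beyond $\beta=1$ can the solutions of* (1.1) *be continued, and what stops them?*

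Earlier work on $\beta>1$ mainly follows two approaches. The first assumes that the total cost still converges, because the process is transient or the discounting is effective in the long run [4, 9, 18, 19]. The term "critical discount factor" is used in that setting in [9]. The second, due to Morton and Wecker [13] (see also [1]), studies value iteration in finite-state models. It needs $\beta$ times the *modulus* of a subdominant eigenvalue to be less than 1. For Hamilton–Jacobi equations, a vanishing discount limit from the negative side is studied in [3].

In this paper neither the total cost nor value iteration is assumed to converge. We find the exact threshold for Lipschitz well-posedness on Borel spaces (Theorem 2.3). For dominated transition laws that are norm continuous in the action, we show that the only obstruction is the positive real spectrum of individual deterministic stationary policies (Theorem 2.5). These two results assume no recurrence or minorization.

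For finitely many states and actions, the threshold for unique solvability can be deduced from the determinantal criteria of Rohn [14] and of Sznajder and Gowda [16]. We know of no counterpart for general state spaces, where there are no determinants and, for $\beta>1$, no maximum principle. In their place we combine the classical method of continuity [5, Chapter 5] with an envelope argument (cf. [12]).

We then specialize to the conditions of [6] (Theorems 2.7 and 2.8). Here we use the splitting with which Vega-Amaya [17] solved the case $\beta=1$. The link between $\beta\uparrow1$ and optimal bias is well known [8, 18], and is included for comparison with $\beta\downarrow1$.

Section 2 states the results, and Sections 3–6 prove them. Section 7 gives consequences and examples. The standard facts that we use are listed in Section 8.

## 2. The control model and main results

Let $X$ and $A$ be Borel spaces of states and actions, and let $A(x)\neq\emptyset$ be the set of feasible actions at $x$. The set $\mathbb K:=\{(x,a):a\in A(x)\}$ is Borel, and $Q$ is a stochastic kernel on $X$ given $\mathbb K$. We write $\mu(u):=\int u\,d\mu$ and $Qu(x,a):=\int u(y)\,Q(dy\mid x,a)$. The following is assumed throughout.

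ASSUMPTION 2.1. (a) Each $A(x)$ is compact.

(b) There are a measurable function $v\ge1$ and a constant $K$ such that $Qv(x,a)\le Kv(x)$ on $\mathbb K$.

(c) The map $a\mapsto Qu(x,a)$ is continuous on $A(x)$ for $u=v$ and for every bounded measurable $u$.

Let $\Phi_v$ be the Banach space of measurable functions on $X$ with $\|u\|_v:=\sup|u|/v<\infty$. Operator norms refer to this space. For a signed measure put $\|\mu\|_v:=|\mu|(v)$. The class $\mathcal C$ of *costs* consists of the measurable functions $c$ on $\mathbb K$ that are lower semicontinuous (l.s.c.) in $a$ and satisfy $\|c\|_v:=\sup|c(x,a)|/v(x)<\infty$. We regard $\Phi_v$ as a subset of $\mathcal C$.

Let $\Delta_0$ be the class of (deterministic) stationary policies, that is, of measurable $f$ with $f(x)\in A(x)$. A subscript $f$ means that $a=f(x)$ has been substituted, as in $c_f$ and $Q_f$.

Fix a probability measure $\nu$ with $\|\nu\|_v<\infty$. For $\beta\ge0$ and $c\in\mathcal C$ we seek $j\in\mathbb R$ and $\phi\in\Phi_v$ such that

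$$j+\phi(x)=\min_{A(x)}[c(x,a)+\beta Q\phi(x,a)]\quad\forall x\in X,\qquad\nu(\phi)=0.\tag{2.1}$$

Given a solution, some $f\in\Delta_0$ attains the minimum (Proposition 8.1), and we call it *$\beta$-canonical*. By backward induction, for all $n$ and $x$,

$$\inf_\pi E_x^\pi\Big[\sum_{t=0}^{n-1}\beta^tc(x_t,a_t)+\beta^n\phi(x_n)\Big]=j\sum_{t=0}^{n-1}\beta^t+\phi(x),$$

where the infimum is over all policies and is attained by $f$. For $\beta=1$ this is the usual notion of a canonical policy.

Put $P(\cdot\mid x,a):=Q(\cdot\mid x,a)-\nu$ and $u:=j+\phi$, so that $j=\nu(u)$. Then (2.1) is equivalent to

$$u(x)=\min_{A(x)}[c(x,a)+\beta Pu(x,a)]\quad\forall x\in X.\tag{2.2}$$

DEFINITION 2.2. Equation (2.2) is *well posed at $\beta$* if it has a unique solution $U_\beta(c)\in\Phi_v$ for every $c\in\mathcal C$, and the map $U_\beta$ is Lipschitz for $\|\cdot\|_v$. Further, let

$$R_f(\beta):=(I-\beta P_f)^{-1},\qquad M(\beta):=\sup_{f\in\Delta_0}\|R_f(\beta)\|,$$

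with $M(\beta):=\infty$ if some inverse does not exist. The *critical discount factor* is

$$\beta_c:=\inf\{\beta\ge0:M(\beta)=\infty\}\qquad(\inf\emptyset:=\infty).$$

A change of $\nu$ replaces $(j,\phi)$ by $(j-(1-\beta)k,\phi+k)$, where $k$ is a bounded linear functional of $\phi$. Hence $\beta_c$ does not depend on $\nu$.

THEOREM 2.3. *Suppose that Assumption 2.1 holds.*

(a) *For $0\le\beta<\beta_c$, equation (2.2) is well posed, and the least Lipschitz constant of $U_\beta$ equals $M(\beta)$. In particular, every cost has a $\beta$-canonical policy.*

(b) *If $\beta_c<\infty$, then $M(\beta)\to\infty$ as $\beta\uparrow\beta_c$, and (2.2) is not well posed at $\beta_c$.*

The definition of $\beta_c$ involves a bound that is uniform over policies. Under the next assumption the policies can be examined one at a time.

ASSUMPTION 2.4. (a) There is a probability measure $m$ with $Q(\cdot\mid x,a)\ll m$ for all $(x,a)\in\mathbb K$.

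(b) For each $x$, the map $a\mapsto Q(\cdot\mid x,a)$ is continuous in $\|\cdot\|_v$.

For countable $X$ this follows from Assumption 2.1 and Scheffé's lemma. It also follows from the norm continuity of $Q$ on $\mathbb K$ required in [6, Assumption 2.7(b)(ii)]: take $m=\sum_{n\ge1}2^{-n}Q(\cdot\mid k_n)$ with $\{k_n\}$ dense in $\mathbb K$.

Since $P_f1=0$, the nonzero spectrum of $P_f$ is that of $Q_f$ acting on $\Phi_v$ modulo constants. Let

$$\lambda^*:=\sup\{\lambda>0:\lambda I-P_f\text{ is not invertible for some }f\in\Delta_0\},$$

with the conventions $\sup\emptyset:=0$ and $1/0:=\infty$.

THEOREM 2.5. *Under Assumptions 2.1 and 2.4,*

$$\beta_c=1/\lambda^*.$$

*If $\beta_c<\infty$, then the supremum defining $\lambda^*$ is attained, and at $\beta=\beta_c$ there is a cost at which existence, uniqueness, or continuous dependence on the cost fails for (2.2).*

Example 7.4 shows that Assumption 2.4(a) cannot be omitted.

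The next condition consists of parts (a) and (b) of [6, Assumption 2.4]. When it is in force, we use its measure $\nu$ in (2.1).

ASSUMPTION 2.6. There are a probability measure $\nu$ with $\|\nu\|_v<\infty$ and a number $0\le\alpha<1$ with the following property. For each $f\in\Delta_0$ there is a measurable $h_f:X\to[0,1]$ such that the kernel

$$\tau_f(\cdot\mid x):=Q_f(\cdot\mid x)-h_f(x)\nu$$

is nonnegative and satisfies $\tau_fv\le\alpha v$.

For $\beta<1/\alpha$ put $S_f(\beta):=\sum_{t\ge0}\beta^t\tau_f^t$.

THEOREM 2.7. *Under Assumptions 2.1 and 2.6, $\beta_c\ge1/\alpha$, and this bound is sharp. For $0\le\beta<1/\alpha$,*

$$M(\beta)\le(1-\alpha\beta)^{-1}+\|\nu\|_v(1-\alpha\beta)^{-2},\tag{2.3}$$

*and the solution $(j_\beta,\phi_\beta)$ of (2.1) satisfies*

$$j_\beta=\min_{f\in\Delta_0}\frac{\nu(S_f(\beta)c_f)}{\nu(S_f(\beta)1)},\qquad\phi_\beta=\min_{f\in\Delta_0}S_f(\beta)(c_f-j_\beta).\tag{2.4}$$

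*Every $\beta$-canonical policy attains both minima.*

Thus $j_\beta$ is the least constant charge per period that pays, in expected present value, for one regeneration cycle.

Under Assumption 2.6, $q_f:=\nu S_f(1)/\nu(S_f(1)1)$ is an invariant probability measure for $Q_f$, with $\|q_f\|_v<\infty$. Fix $c\in\mathcal C$ and let $\Delta^*$ be the set of 1-canonical policies. The *bias* of $f\in\Delta^*$ is $\phi_1-q_f(\phi_1)$, the solution of its Poisson equation with $q_f$-mean zero.

THEOREM 2.8. *Suppose that Assumptions 2.1 and 2.6 hold.*

(a) *At $\beta=1$, the function $\beta\mapsto j_\beta$ has left derivative $\max_{\Delta^*}q_f(\phi_1)$ and right derivative $\min_{\Delta^*}q_f(\phi_1)$.*

(b) *Let $f_n$ be $\beta_n$-canonical, with $\beta_n\ne1$, and let $f\in\Delta_0$ be such that $f(x)$ is an accumulation point of $\{f_n(x)\}$ for every $x$. If $\beta_n\downarrow1$, then $f\in\Delta^*$ and $f$ has the largest bias in $\Delta^*$. If $\beta_n\uparrow1$, then $f\in\Delta^*$ and $f$ has the smallest bias in $\Delta^*$.*

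## 3. Lemmas on mixed policies

A *mixed policy* is a triple $\sigma=(f,g,\theta)$, where $f,g\in\Delta_0$ and $\theta:X\to[0,1]$ is measurable. Put

$$P_\sigma:=(1-\theta)P_f+\theta P_g,\qquad R_\sigma(\beta):=(I-\beta P_\sigma)^{-1}.$$

We write $[f,g]$ for the set of stationary policies that choose $f(x)$ or $g(x)$ at each $x$.

Define $N(\beta)$ and $\bar\beta$ in the same way as $M(\beta)$ and $\beta_c$, with mixed policies in place of stationary ones. Then $N\ge M$ and $\bar\beta\le\beta_c$.

With $\kappa:=K+\|\nu\|_v$ we have $\|Pu\|_v\le\kappa\|u\|_v$. If $\|R_\sigma(\beta)\|\le C$, the Neumann series shows that $R_\sigma$ extends analytically to complex $z$ near $\beta$, with

$$\|R_\sigma(z)\|\le2C\quad\text{for }|z-\beta|\le(2\kappa C)^{-1}.\tag{3.1}$$

Hence $\beta_c>0$ and $M$ is bounded on compact subsets of $[0,\beta_c)$. Moreover, if $\beta_c<\infty$, then

$$M(\beta_c)=\infty,\qquad M(\beta)\ge[2\kappa(\beta_c-\beta)]^{-1}\quad(0\le\beta<\beta_c).\tag{3.2}$$

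The same statements hold for $N$ and $\bar\beta$.

LEMMA 3.1. *For $0\le\beta<\bar\beta$, equation (2.2) is well posed, with Lipschitz constant at most $N(\beta)$.*

*Proof.* Let $u,u'$ be solutions for the costs $c,c'$, with minimizers $f,g\in\Delta_0$ respectively. Then $w:=u-u'$ satisfies

$$(c-c')_f+\beta P_fw\le w\le(c-c')_g+\beta P_gw.$$

So $w$ is a convex combination of the two bounds, with a measurable weight $\theta$. For $\sigma=(f,g,\theta)$ this gives $\|(I-\beta P_\sigma)w\|_v\le\|c-c'\|_v$. Therefore

$$\|u-u'\|_v\le N(\beta)\|c-c'\|_v,$$

which proves uniqueness and the Lipschitz bound.

For existence, fix $B<\bar\beta$ and let $C:=\sup_{[0,B]}N$. Suppose that (2.2) is solvable for all costs at some $\beta\in[0,B]$, and let $0<\delta\le(2\kappa C)^{-1}$. By Proposition 8.1(a), $c+\delta Pu\in\mathcal C$ for all $u\in\Phi_v$. The map $u\mapsto U_\beta(c+\delta Pu)$ is then a contraction of $\Phi_v$, and its fixed point solves (2.2) at $\beta+\delta$. The equation is solvable at $\beta=0$, and we reach $B$ in finitely many steps. ∎

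The next lemma represents the value of a mixed policy as an average of values of deterministic ones.

LEMMA 3.2. *If $0\le\beta<\bar\beta$ and $\sigma=(f,g,\theta)$, then*

$$\|R_\sigma(\beta)\|\le\sup_{f'\in[f,g]}\|R_{f'}(\beta)\|.$$

*Proof.* Let $d\in\Phi_v$ and $w:=R_\sigma(\beta)d$. Restrict the actions at $y$ to $\{f(y),g(y)\}$. Mixed policies of this submodel are mixed policies of the original one, so Lemma 3.1 applies to it. Consider the cost

$$c(y,a):=\beta\,[P_\sigma w(y)-Pw(y,a)]^+.$$

Since $P_\sigma w$ lies between $P_fw$ and $P_gw$, minimization over the two actions gives

$$\min c=0,\qquad\min(c+\beta Pw)=\beta P_\sigma w.$$

For $s\in\mathbb R$, let $u_s$ solve (2.2) in the submodel with cost $c+sd$, and let $f_s\in[f,g]$ be a minimizer. By uniqueness, $u_0=0$ and $u_1=w$. Moreover, $s\mapsto u_s$ is Lipschitz in $\Phi_v$.

Put $\dot u_s:=\limsup_nn(u_{s+1/n}-u_s)\in\Phi_v$. Let $Z_s$ be the set of $y$ for which $t\mapsto u_t(y)$ is not differentiable at $s$. The set $\{(s,y):y\in Z_s\}$ is Borel, because differentiability can be tested with rational increments.

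Fix $x\in X$ and define

$$\Lambda:=\tfrac13(Q_f+Q_g+\nu),\qquad m_x:=\sum_{n\ge0}2^{-n-1}\Lambda^n(\cdot\mid x).$$

Each function $t\mapsto u_t(y)$ is differentiable almost everywhere. By Fubini's theorem, $m_x(Z_s)=0$ for almost every $s$. Fix such an $s$. Since $m_x\Lambda\le2m_x$, for $m_x$-almost every $y$ we have both $y\notin Z_s$ and $\Lambda(Z_s\mid y)=0$.

For such $y$, the function

$$t\mapsto c(y,f_s(y))+t\,d(y)+\beta P_{f_s}u_t(y)-u_t(y)$$

is nonnegative and vanishes at $t=s$. It is differentiable there by dominated convergence, since $|P_{f_s}|\le3\Lambda$ and the difference quotients of $u_t$ are bounded by a multiple of $v$. Its derivative must be zero. Thus

$$e:=(I-\beta P_{f_s})\dot u_s-d$$

vanishes $m_x$-almost everywhere.

It follows that $P_{f_s}^ne(x)=0$ for all $n\ge0$. The function $z\mapsto R_{f_s}(z)e(x)$ is analytic along $[0,\beta]$ and vanishes near $0$, so it vanishes at $\beta$. Hence $\dot u_s(x)=R_{f_s}(\beta)d(x)$ for almost every $s$. Integrating, we obtain

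$$R_\sigma(\beta)d(x)=\int_0^1R_{f_s}(\beta)d(x)\,ds.$$

As $x$ and $d$ are arbitrary, the lemma follows. ∎

## 4. Proof of Theorem 2.3

We first show that the linear conditions are necessary.

LEMMA 4.1. *Suppose that, for some $\beta\ge0$, equation (2.2) has a unique solution for every cost and $U_\beta$ is continuous. Then $I-\beta P_f$ is invertible for every $f\in\Delta_0$. If $U_\beta$ has Lipschitz constant $L$, then $M(\beta)\le L$.*

*Proof.* Fix $f$ and take $c(x,a):=2\beta\kappa v(x)\mathbf 1\{a\ne f(x)\}$, which is in $\mathcal C$. If $\|w\|_v\le1$, then $\min(c+\beta Pw)=\beta P_fw$. For such $w$ and any $d\in\Phi_v$, therefore,

$$w=U_\beta(c+d)\iff(I-\beta P_f)w=d.$$

Taking $d=0$ shows that $U_\beta(c)=0$ and that $I-\beta P_f$ is injective. By continuity, $\|U_\beta(c+d)\|_v\le1$ for all small $d$. So $I-\beta P_f$ is onto, and $R_f(\beta)d=U_\beta(c+d)-U_\beta(c)$ for small $d$. This gives the norm bound. ∎

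By Lemma 3.2, $N=M$ on $[0,\bar\beta)$. If $\bar\beta<\beta_c$, then $M$ would be bounded on $[0,\bar\beta]$, whereas $N(\beta)\to\infty$ as $\beta\uparrow\bar\beta$. Hence

$$\bar\beta=\beta_c.\tag{4.1}$$

Part (a) of the theorem now follows from Lemmas 3.1 and 4.1. Part (b) follows from (3.2) and Lemma 4.1. ∎

## 5. Proof of Theorem 2.5

Clearly $\lambda^*\le1/\beta_c$, so we may suppose that $b:=\beta_c<\infty$. In view of Lemma 4.1, it suffices to find $f\in\Delta_0$ for which $I-bP_f$ is not invertible. Throughout this section we suppose, for a contradiction, that

$$I-bP_f\text{ is invertible for every }f\in\Delta_0.\tag{5.1}$$

Replacing $m$ by $(m+\nu)/2$, we have $P(\cdot\mid x,a)\ll m$. Let $L_v^1$ be the separable Banach space of signed measures $\mu\ll m$ with $\|\mu\|_v<\infty$. Its dual $L_v^\infty$ is $\Phi_v$ modulo $m$-null functions. Weak\* convergence of functions in $\Phi_v$ refers to this duality.

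Each $P_\sigma$ annihilates null functions. It therefore acts on $L_v^\infty$, as the adjoint of $\mu\mapsto\mu P_\sigma$. If $w-\beta P_\sigma w=d$ holds almost everywhere, it holds everywhere once $w$ is replaced by its version $d+\beta P_\sigma w$. In particular, $I-\beta P_\sigma$ is invertible on $L_v^\infty$ if and only if it is invertible on $\Phi_v$.

LEMMA 5.1. *There are $f^\circ\in\Delta_0$, $\delta>0$ and $C<\infty$ such that $\|R_f(\beta)\|\le C$ whenever $0\le\beta\le b$ and $m(f\ne f^\circ)<\delta$.*

*Proof.* Let $d_A$ be a metric on $A$. The pseudometric $\int\min\{1,d_A(f,g)\}\,dm$ on $\Delta_0$ is complete, since the sets $A(x)$ are compact. By (5.1) and (3.1), the sets

$$F_n:=\Big\{f:\sup_{0\le\beta\le b}\|R_f(\beta)\|\le n\Big\}$$

cover $\Delta_0$. By Baire's theorem, the closure of some $F_n$ contains a ball, with centre $f^\circ$ and radius $\delta$, say.

Let $f$ be in this ball. Choose $f_i\in F_n$ with $f_i\to f$ almost everywhere, and let $d\in\Phi_v$. By Assumption 2.4, dominated convergence and induction on $t$, we have $P_{f_i}^td(x)\to P_f^td(x)$ for all $t$, at every $x$ where $f_i(x)\to f(x)$.

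For such $x$, the functions $z\mapsto R_{f_i}(z)d(x)$ converge to $R_f(z)d(x)$ near $0$. By (3.1), they are analytic and uniformly bounded on a connected complex neighbourhood of $[0,b]$, on which we may take $R_f$ to be analytic as well. By Vitali's theorem they converge to $R_f(z)d(x)$ on $[0,b]$.

Thus $|R_f(\beta)d|\le n\|d\|_vv$ almost everywhere. The identity $R_f=I+\beta P_fR_f$ then gives $\|R_f(\beta)\|\le1+b\kappa n=:C$. ∎

LEMMA 5.2. *Let $\sigma_n$ be mixed policies and let $\{w_n\}$ be bounded in $\Phi_v$. If $w_n\to0$ weak\* and $\|(I-bP_{\sigma_n})w_n\|_v\to0$, then $\|w_n\|_v\to0$.*

*Proof.* For each $x$, the set $\{P(\cdot\mid x,a):a\in A(x)\}$ is norm compact in $L_v^1$. Hence

$$e_n(x):=\max_{A(x)}|Pw_n(x,a)|\to0.\tag{5.2}$$

Fix $\varepsilon>0$. For large $n$, the set $B_n:=\{e_n>\varepsilon v\}$ has $m(B_n)<\delta$. Let $\sigma_n'$ be obtained from $\sigma_n$ by changing both of its stationary policies to $f^\circ$ outside $B_n$.

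Lemmas 3.2 and 5.1, together with (4.1), give $\|R_{\sigma_n'}(\beta)\|\le C$ for $\beta<b$. Letting $\beta\uparrow b$, we obtain

$$\|w_n\|_v\le C\|(I-bP_{\sigma_n'})w_n\|_v\le C\big(\|(I-bP_{\sigma_n})w_n\|_v+2b\varepsilon\big).$$

Now let $n\to\infty$ and then $\varepsilon\to0$. ∎

By the choice of versions described above, Lemma 5.2 also holds in $L_v^\infty$.

Fix a mixed policy $\sigma$. A bounded sequence with $(I-bP_\sigma)w_n\to0$ has a subsequence converging weak\* to some $w$ in the kernel. Lemma 5.2, applied to $w_n-w$, shows that this subsequence converges in norm. Also, $I-\beta P_\sigma$ is invertible for $\beta<b$, by (4.1). Proposition 8.2 now yields:

$$I-bP_\sigma\text{ is Fredholm of index }0\text{ on }L_v^\infty\text{ for every mixed }\sigma.\tag{5.3}$$

We call $\sigma$ *singular* if this operator is not invertible or, equivalently, has a nonzero kernel.

LEMMA 5.3. *There is a singular mixed policy.*

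*Proof.* By (3.2) and (5.1), there are $f_n\in\Delta_0$ and $w_n\in\Phi_v$ with $\|w_n\|_v=1$ and $\|(I-bP_{f_n})w_n\|_v\to0$. Along a subsequence $w_n\to w$ weak\*, and $w\ne0$ in $L_v^\infty$ by Lemma 5.2.

By (5.2) applied to $w_n-w$, the distance from $w_n(x)$ to the interval

$$\Big[b\min_{A(x)}Pw(x,a),\ b\max_{A(x)}Pw(x,a)\Big]$$

tends to zero for every $x$. Integrating against nonnegative measures in $L_v^1$ shows that $w(x)$ lies in this interval almost everywhere. Let $f,g\in\Delta_0$ attain its endpoints. Then $w=bP_{(f,g,\theta)}w$ almost everywhere, for a suitable measurable $\theta$. ∎

Keep these $f$ and $g$, and write $W:=P_g-P_f$ and $P_\theta:=P_f+\theta W$. Let $\Sigma$ be the nonempty set of those $\theta\in L^\infty(m)$, $0\le\theta\le1$, for which $(f,g,\theta)$ is singular.

The set $\Sigma$ is weak\* compact. Indeed, the weak\* topology is metrizable on bounded sets, so let $\theta_n\in\Sigma$ converge weak\* to $\theta$. Take unit vectors $w_n=bP_{\theta_n}w_n$. By Lemma 5.2, a subsequence converges weak\* to some $w\ne0$. Then $Ww_n\to Ww$ pointwise, dominated by a multiple of $v$. Hence $\theta_nWw_n\to\theta Ww$ weak\*, and $w=bP_\theta w$.

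Being compact and nonempty, $\Sigma$ has an extreme point, that is, a point which is not the midpoint of two distinct points of $\Sigma$.

LEMMA 5.4. *An extreme point $\theta$ of $\Sigma$ takes only the values $0$ and $1$, almost everywhere.*

*Proof.* Suppose that $Z:=\{\varepsilon\le\theta\le1-\varepsilon\}$ has positive measure for some $\varepsilon>0$. Put $T:=I-bP_\theta$, and let $w_1,\dots,w_r$ be a basis of its kernel. By (5.3) and Proposition 8.2, the space $\{\mu\in L_v^1:\mu T=0\}$ has a basis $\mu_1,\dots,\mu_r$.

We first reduce invertibility near $T$ to a determinant. Choose $d_k\in L_v^\infty$ and bounded functionals $\ell_i$ with $\mu_i(d_k)=\ell_i(w_k)=\delta_{ik}$, and put $G:=\sum_id_i\,\ell_i(\cdot)$. If $(T+G)w=0$, applying $\mu_i$ gives $\ell_i(w)=0$ for all $i$, so $Tw=0$ and $w=0$. Thus $T+G$, which has index 0, is invertible. Moreover, $(T+G)w_k=d_k$ and $\mu_i(T+G)=\ell_i$.

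For an operator $H$ of small norm, define the $r\times r$ matrix

$$D(H):=\big[\delta_{ik}-\ell_i((T+G+H)^{-1}d_k)\big]=\big[\mu_i(Hw_k)\big]+O(\|H\|^2).\tag{5.4}$$

Since $T+H=(T+G+H)-G$, the operator $T+H$ is invertible if and only if $\det D(H)\ne0$.

Let $\zeta$ range over the bounded measurable functions that vanish outside $Z$, and take $H=bP_\theta-\beta P_{\theta+\zeta}$. For small $\delta'>0$, (4.1) shows that $\det D(H)$ has no zero on the convex set

$$\{(\beta,\zeta):b-\delta'<\beta<b,\ \|\zeta\|_\infty<\delta'\}.$$

It has constant sign there. By continuity, it cannot take both signs for $\beta=b$ and $\|\zeta\|_\infty<\delta'$. Replace $\zeta$ by $s\zeta$ and let $s\downarrow0$ in (5.4). We conclude that the determinant cannot take both signs on the linear space $\mathcal L$ of matrices

$$\int_Z\zeta(x)\,p(x)\tilde p(x)^{\mathsf T}\,m(dx),\qquad p_i:=\frac{d\mu_i}{dm},\quad\tilde p_k:=Ww_k.$$

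A linear functional that annihilates $\mathcal L$ annihilates $p\tilde p^{\mathsf T}$ almost everywhere on $Z$. As the dimension is finite, $p(x)\tilde p(x)^{\mathsf T}\in\mathcal L$ for almost every $x\in Z$.

Suppose that $Z\cap\{p\in V\}$ and $Z\cap\{\tilde p\in V\}$ were null for every proper subspace $V$ of $\mathbb R^r$. We could then choose $x_1,\dots,x_r$ successively so that both $\{p(x_i)\}$ and $\{\tilde p(x_i)\}$ are bases, and each $p(x_i)\tilde p(x_i)^{\mathsf T}$ is in $\mathcal L$. The matrices $\sum_i\pm p(x_i)\tilde p(x_i)^{\mathsf T}$ would have determinants of both signs, which is impossible.

Hence $p$ or $\tilde p$ lies in a fixed hyperplane on some $Z'\subset Z$ with $m(Z')>0$. In the first case, some $\mu\ne0$ with $\mu T=0$ has zero density on $Z'$. In the second, some $w\ne0$ with $Tw=0$ satisfies $Ww=0$ on $Z'$. With $\zeta:=\varepsilon\mathbf 1_{Z'}$ we obtain, respectively,

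$$\mu(I-bP_{\theta\pm\zeta})=0\qquad\text{or}\qquad(I-bP_{\theta\pm\zeta})w=0.$$

So $\theta\pm\zeta\in\Sigma$, contrary to extremality. ∎

For such an extreme point, $P_\theta$ coincides on $L_v^\infty$ with $P_{f'}$ for some $f'\in[f,g]$. This contradicts (5.1) and proves Theorem 2.5. ∎

## 6. Proofs of Theorems 2.7 and 2.8

*Proof of Theorem 2.7.* Let $\beta<1/\alpha$ and $S:=S_f(\beta)$. Then $S$ is a positive operator, $S1\ge1$ and $Sv\le v/(1-\alpha\beta)$.

If $\nu(\phi)=0$, then $Q_f\phi=\tau_f\phi$. Writing $u=j+\phi$ with $j=\nu(u)$, we see that $(I-\beta P_f)u=d$ is equivalent to $\phi=S(d-j)$ together with $\nu(\phi)=0$. Its unique solution is

$$j=\frac{\nu(Sd)}{\nu(S1)},\qquad u=Sd-j(S1-1).\tag{6.1}$$

Here $|j|\le\|d\|_v\|\nu\|_v/(1-\alpha\beta)$ and $0\le S1-1\le Sv$. This proves (2.3), and hence $\beta_c\ge1/\alpha$. Sharpness is shown in Example 7.2.

By Theorem 2.3, equation (2.1) has a unique solution. For every $f$ it satisfies $(I-\beta\tau_f)\phi_\beta\le c_f-j_\beta$, with equality if $f$ is $\beta$-canonical. Applying $S$ gives the second formula in (2.4). Integrating with respect to $\nu$ then gives the first. ∎

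*Proof of Theorem 2.8.* Fix $\varepsilon\in\{1,-1\}$ and let $\beta=1+\varepsilon t$, with $t>0$ small. Put

$$\Gamma:=c+Q\phi_1-\phi_1-j_1\ge0,\qquad k_t:=\frac{j_\beta-j_1}{t},\qquad\psi_t:=\frac{\phi_\beta-\phi_1}{t}.$$

Thus $\Delta^*=\{f:\Gamma_f=0\}$. The pair $(j_1,\phi_1)$ solves (2.1) at $\beta$ for the cost $c-\varepsilon tQ\phi_1$. By Theorem 2.3 and (2.3), $k_t$ and $\|\psi_t\|_v$ remain bounded as $t\downarrow0$. Equation (2.1) becomes

$$k_t+\psi_t=\min_{A(x)}\big[\Gamma/t+\varepsilon Q\phi_1+\varepsilon tQ\psi_t+Q\psi_t\big],\qquad\nu(\psi_t)=0,\tag{6.2}$$

with the same minimizers.

Take $t_n\downarrow0$ such that $k_{t_n}$ converges, to $k$ say. Apply (2.4), with discount factor 1, to (6.2). It shows that $\psi_{t_n}$ differs by $o(1)v$ from

$$\inf_{g\in\Delta_0}S_g(1)\big(\Gamma_g/t_n+\varepsilon Q_g\phi_1-k\big).$$

This expression is nondecreasing in $n$, so $\psi_{t_n}$ converges pointwise to some $\psi\in\Phi_v$. Dini's theorem, applied to $Q(\sup_{l\ge n}|\psi_{t_l}-\psi|)(x,\cdot)$, shows that $Q\psi_{t_n}(x,\cdot)\to Q\psi(x,\cdot)$ uniformly on $A(x)$.

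Let $f_n$ attain the minimum in (6.2) at $t_n$, and let $f$ be a pointwise accumulation policy of $\{f_n\}$. One exists by Proposition 8.1(c). For fixed $x$, (6.2) gives $\Gamma(x,f_n(x))=O(t_n)$. Since $\Gamma$ is l.s.c. in $a$, we get $f\in\Delta^*$.

Drop the nonnegative term $\Gamma/t_n$ and pass to the limit along a subsequence on which $f_n(x)\to f(x)$. This yields

$$k+\psi\ge\varepsilon Q_f\phi_1+Q_f\psi.$$

Integration with respect to $q_f$ gives $k\ge\varepsilon q_f(\phi_1)$. On the other hand, inserting any $g\in\Delta^*$ in (6.2) and integrating with respect to $q_g$ gives $k\le\varepsilon q_g(\phi_1)$. Therefore

$$k=\varepsilon q_f(\phi_1)=\min_{g\in\Delta^*}\varepsilon q_g(\phi_1).\tag{6.3}$$

The right-hand side does not depend on $\{t_n\}$, so $k_t$ converges as $t\downarrow0$. Since $(j_\beta-j_1)/(\beta-1)=\varepsilon k_t$, this proves (a). The argument now applies to every sequence $t_n\downarrow0$, and (6.3) proves (b). ∎

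## 7. Corollaries and concluding remarks

Geometric ergodicity alone already carries the optimality equation past $\beta=1$. Part (a) below uses the conclusion of [6, Lemma 3.4] without its minorization hypothesis.

COROLLARY 7.1. *Let Assumption 2.1 hold. Suppose that for each $f\in\Delta_0$ there are a probability measure $q_f$ with $\|q_f\|_v<\infty$ and constants $C_f$ and $0<\eta_f<1$ such that*

$$\|Q_f^tu-q_f(u)\|_v\le C_f\eta_f^t\|u\|_v\qquad(u\in\Phi_v,\ t\ge0).$$

(a) *If $C_f\le C$ and $\eta_f\le\eta<1$ for all $f$, then (2.2) is well posed for $0\le\beta<1/\eta$.*

(b) *Under Assumption 2.4, $\beta_c>1$ with no uniformity of $C_f$ or $\eta_f$.*

*Proof.* By induction, $P_f^tu=Q_f^tu-\nu(Q_f^{t-1}u)$ for $t\ge1$. Hence $\|P_f^t\|\le C_f(1+\|\nu\|_v)\eta_f^{t-1}$. In case (a), the Neumann series gives $M(\beta)<\infty$ for $\beta<1/\eta$, and Theorem 2.3 applies. In case (b), every $P_f$ has spectral radius less than 1. By Theorem 2.5, $\lambda^*$ is zero or attained, so $\lambda^*<1$. ∎

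EXAMPLE 7.2 (the bound $1/\alpha$ is sharp). Let $X=\{0,1\}$, with one action, $v\equiv1$ and $\nu$ the unit mass at 0. Let state 0 be absorbing, and let $Q(\{1\}\mid1)=\alpha\in(0,1)$. Assumption 2.6 holds with $h(0)=1$ and $h(1)=1-\alpha$. Equation (2.1) reduces to

$$(1-\alpha\beta)\phi(1)=c(1)-c(0).$$

At $\beta=1/\alpha$ it has no solution unless $c$ is constant.

EXAMPLE 7.3 (value iteration does not detect $\beta_c$). With the same $X$, $v$ and $\nu$, let $Q(\{0\}\mid0)=\gamma\in(0,1)$ and $Q(\{0\}\mid1)=1$. The only nonzero eigenvalue of $P$ is $-(1-\gamma)$, so $\beta_c=\infty$. Relative value iteration reads

$$\phi_{n+1}(1)=c(1)-c(0)-\beta(1-\gamma)\phi_n(1).$$

Unless started at the solution, it diverges for every $\beta>1/(1-\gamma)$. This number can be arbitrarily close to 1.

EXAMPLE 7.4 (domination is needed in Theorem 2.5). We construct a model with $v\equiv1$ and actions $a=\pm1$ in which $\lambda^*=0$ but $\beta_c=3$.

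Let $\mathbb T_1,\mathbb T_2$ be copies of $\mathbb R/\mathbb Z$, and let $\omega$ be irrational. Put $Y:=\{o,y_1,y_2\}\cup\mathbb T_1\cup\mathbb T_2$ and $X:=Y\times\{-1,1\}$. Each transition moves the first coordinate and multiplies the second by a factor, as follows.

| From | To | Probability | Factor |
|---|---|---|---|
| $o$ | $o$ | $13/18$ | $1$ |
| $o$ | $o$ | $4/18$ | $-1$ |
| $o$ | $y_1$ | $1/27$ | $1$ |
| $o$ | uniform point of $\mathbb T_1$ | $1/54$ | $1$ |
| $y_1$ | $y_2$ | $1$ | $-1$ |
| $y_2$ | $o$ | $1$ | $1$ |
| $\xi\in\mathbb T_1$ | $\xi\in\mathbb T_2$ | $1/2$ | $a$ |
| $\xi\in\mathbb T_1$ | $\xi+\omega\in\mathbb T_2$ | $1/2$ | $-a$ |
| $\xi\in\mathbb T_2$ | $o$ | $1$ | $a$ |

Let $\nu$ be uniform on the two points $(o,\pm1)$. The functions that do not depend on the second coordinate form a closed $P_f$-invariant subspace $\Phi^+$, on which $P_f$ is independent of $f$. There $I-\beta P_f$ is invertible for all $\beta\ge0$. To see this, let $\tau$ be the kernel on $Y$ with the transitions into $o$ removed. Then $\tau^3=0$, so (6.1) applies for every $\beta\ge0$.

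It remains to examine the quotient $\Phi_v/\Phi^+$. We identify it with the bounded measurable functions on $Y$ through $w(y)=\frac12[u(y,1)-u(y,-1)]$. The operator induced by $P_f$ is read from the table, by weighting each transition with its factor and replacing $a$ on $\mathbb T_i$ by

$$a_i(\xi):=\tfrac12[f(\xi,1)+f(\xi,-1)].$$

In the induced equation $w-\beta P_fw=d$, eliminate all values other than $w(o)$. The coefficient of $w(o)$ is then

$$\chi_f(\beta)=1-\frac\beta2+\frac{\beta^3}{27}-\frac{s_f\beta^3}{54}=\frac{(\beta-3)^2(\beta+6)+(1-s_f)\beta^3}{54},$$

where

$$s_f:=\tfrac12\int a_1(\xi)\,[a_2(\xi)-a_2(\xi+\omega)]\,d\xi\le1.$$

If $s_f=1$, then $|a_2|=1$ and $a_2(\xi+\omega)=-a_2(\xi)$ almost everywhere. This is impossible, because rotation by $2\omega$ is ergodic. Hence $\chi_f(\beta)>0$ for all $f$ and all $\beta\ge0$, so $\lambda^*=0$. For each $\beta<3$, $\chi_f(\beta)$ is bounded away from zero uniformly in $f$, so $M(\beta)<\infty$.

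Now take $a_1=a_2=\operatorname{sign}\cos2\pi n\xi$, with $n\omega$ close to $1/2$ modulo 1. Then $s_f$ is arbitrarily close to 1. For $\beta=3$ and $d=\mathbf 1_{\{o\}}$, we have $w(o)=2/(1-s_f)$. Thus $M(3)=\infty$ and $\beta_c=3$.

*Remark 7.5.* Our results describe the maximal interval of well-posedness that starts at $\beta=0$. Well-posedness may return for some $\beta>\beta_c$, as it does in Example 7.2, and we have not classified those values.

## 8. Appendix

The following facts were used above.

PROPOSITION 8.1. *Let Assumption 2.1 hold.*

(a) [7, Lemma 8.3.7] *For every $u\in\Phi_v$ and $x\in X$, the map $a\mapsto Qu(x,a)$ is continuous.*

(b) [2, Corollary 1] *If $G:\mathbb K\to\mathbb R$ is measurable and l.s.c. in $a$, then some $f\in\Delta_0$ satisfies $G(x,f(x))=\min_{A(x)}G(x,a)$ for all $x$. In particular, the minimum is measurable.*

(c) [15, Proposition 12.2] *For every sequence $\{f_n\}$ in $\Delta_0$ there is $f\in\Delta_0$ such that $f(x)$ is an accumulation point of $\{f_n(x)\}$ for all $x$.*

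PROPOSITION 8.2 (see [11, Chapter IV, §5]). *Let $T$ be a bounded operator on a Banach space. Suppose that every bounded sequence $\{w_n\}$ with $Tw_n\to0$ has a convergent subsequence. Then:*

(a) *$T$ has a finite-dimensional kernel and closed range;*

(b) *if $T$ is a norm limit of invertible operators, then $T$ is Fredholm of index 0, and so is every finite-rank perturbation of $T$;*

(c) *if $T$ is the adjoint of an operator $T_*$, then the range of $T$ is the annihilator of the kernel of $T_*$.*
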